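# Fast Minimum-cost Orientation of Highly Connected Simple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known combinatorial algorithms for minimum-cost $k$-edge-connected orientation slow down as $k$ grows. For simple graphs and $k \ge n^{2/3}$, Gabow's cost-scaling algorithm uses time about $k^3n^2$, and cutting-plane methods use time about $n^3$. We give a randomized algorithm whose time bound decreases with $k$. On a simple graph with $n$ vertices, $m$ edges and polynomially bounded integral costs, it finds an optimum orientation in time $(n/k)^2m^{1+o(1)}$, provided $k \ge n^{3/4}\log n$. This is at most $\sqrt n\,m^{1+o(1)}$ throughout the range, and it is almost linear when $k = n^{1-o(1)}$. The method approximates the cut constraints near the current solution by a sum of a few rooted connectivity constraints. It gives two further bounds, which hold for all polynomially bounded $k$, capacities and costs. A minimum-cost $k$-dijoin of a digraph with $h$ sink components is found in time $h^2m^{1+o(1)}$. When costs and bounds are placed on in-degrees rather than edges, an optimum $k$-edge-connected orientation is found in time $m^{1+o(1)}$.

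## 1. Introduction

Edge-connectivity orientation is a standard example of a submodular flow problem whose constraints form a crossing family. This paper studies it when the required connectivity is large.

Throughout, $n$ and $m$ are the numbers of vertices and edges. All input numbers are integers of magnitude $m^{O(1)}$. Our algorithms are randomized. They are correct with high probability, meaning with probability $1-m^{-a}$ for any desired constant $a$.

In the *minimum-cost $k$-edge-connected orientation problem* each edge of an undirected graph has a cost for each of its two directions. We must direct the edges, as cheaply as possible, so that at least $k$ of them enter every vertex set other than $\emptyset$ and $V$. This is possible exactly when the graph is $2k$-edge-connected [NW].

Frank gave a polynomial algorithm [F82]. Later bounds include $O(kn^2m)$ [Ga95] and $O(k^3n^3+kn^2m)$ [IK]. For simple graphs with $k\ge n^{2/3}$, the scaling algorithm of [Ga93] runs in time $O(k^3n^2\log(n/k)\log n)$. Gabow remarks that his approach is unlikely to do better, because this much time goes into rebuilding the representation of tight cuts after every augmentation. The cutting-plane method of [LSW], applied to the $n$ in-degrees, avoids the dependence on $k$. Its overhead is about $n^3$.

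Our main result is the following.

**Theorem 1.1.** Let $G$ be a simple $2k$-edge-connected graph with $k\ge n^{3/4}\log n$. A minimum-cost $k$-edge-connected orientation can be found in time $(n/k)^2m^{1+o(1)}$.

In this range the time is at most $n^{5/2+o(1)}$, whereas $k^3n^2>n^{17/4}$. For $k=\Theta(n)$ the time is $n^{2+o(1)}$, almost the size of the input.

A *directed cut* of a digraph consists of the edges leaving a set $S\neq\emptyset,V$ that no edge enters. Given capacities $u$, a *$k$-dijoin* is an integral function $x$ on the edges, $0\le x\le u$, that totals at least $k$ on every directed cut. A *sink component* is a strong component that no edge leaves. Source components are defined symmetrically.

**Theorem 1.2.** Suppose a weakly connected digraph has a $k$-dijoin, and has at most $h$ sink components or at most $h$ source components. A minimum-cost $k$-dijoin can be found in time $h^2m^{1+o(1)}$.

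Section 7 treats orientations with costs and bounds on the in-degrees. There the time is almost linear for every $k$, and edges may have multiplicities. We do not obtain almost-linear time for edge costs and every $k$. In particular Theorem 1.1 says nothing about smaller $k$ or about multigraphs.

The algorithm rests on two ideas. The first is the notion of an *anchor*. Roughly, $t$ is an anchor for $v$ if every nearly tight set that omits $v$ also omits $t$. We show that when $h$ anchors serve all the vertices, the crossing constraints are approximated, to within a factor $h+1$, by a sum of $h$ rooted constraints. The second idea is that a highly connected simple graph needs only $O((n/k)\log^2 n)$ anchors, and these can be found by about that many flow computations.

The closest earlier work concerns rooted connectivity. Fleischmann, Li, Saranurak and Wang [FLSW] introduced a random guide tree that is repeatedly updated by a flow computation. Fleischmann, Saranurak, Wang and Zhou [FSWZ] used it to pack arborescences and spanning trees at minimum cost in almost-linear time. Our solver for rooted constraints is their method. We include a proof because we need capacities and a surrounding network, while their packing theorems are stated for unit capacities. Improving a solution by repeatedly optimizing over a local approximation of a base polyhedron appears in [AKMSV]. We also use the elimination of vertex weights in [Ga93, Theorem 6.1].

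The presentation is top-down. Section 2 gives the Main Routine. Section 3 analyzes the relaxation that it solves. Section 4 shows how to solve that relaxation. Section 5 finds the anchors. Section 6 assembles the time bounds, and Section 7 discusses degree constraints.

We finish the introduction with notation. For a function $f$ and a set $A$, $f(A)$ is the sum of $f$ over $A$. For a function $c$ on the edges of a digraph, $\rho_c(S)$ and $\delta_c(S)$ are its totals on the edges entering and leaving $S$. $E[S]$ is the set of edges with both ends in $S$. A set $S$ is *proper* if $S\ne\emptyset,V$. Graphs have no loops. A *spanning forest* of a graph $H$ consists of a spanning tree of each component, and we identify it with its incidence vector. $P(H)$ is the convex hull of the spanning forests.

A minimum-cost network flow on $M$ arcs, with polynomially bounded integral data, can be found in time $M^{1+o(1)}$ [B+]. Standard facts on submodular polyhedra can be found in [Fu, S].

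## 2. Refining a flow

This section states a problem that contains both applications, and gives the Main Routine for it.

Let $b$ be a function on the proper vertex sets of a digraph with $m$ edges, submodular on crossing pairs. The submodular flow problem is

$$
\begin{aligned}
&\text{minimize } d\cdot x \text{ subject to}\\
&\qquad \rho_x(S)-\delta_x(S)\le b(S)\quad\text{for each proper } S,\\
&\qquad \ell\le x\le u .
\end{aligned}\tag{1}
$$

Edmonds and Giles [EG] show that the dual of (1) has an optimum supported on a cross-free family. They also show that the rows of such a family form a totally unimodular matrix. Applying this to a generic objective shows that each vertex of (1) is the unique solution of $m$ tight constraints with a totally unimodular matrix. This holds for real $b$. For integral data it makes the vertices integral.

We can assume the optimum of an integral problem is unique, by the following standard *perturbation* [KS]. Let $U=\max_e (u(e)-\ell(e))$. Multiply the costs by $mUK+1$, and add to each an independent random integer from $1,\ldots,K$. An optimum for the new costs is optimum for the old ones. As a function of one cost $d(e)$, the optimum value has at most $U$ breakpoints. Two optimum solutions can differ on $e$ only at a breakpoint. So uniqueness fails with probability at most $mU/K$, and a polynomial $K$ suffices.

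**Lemma 2.1.** Let (1) have integral data and a unique optimum $x^*$. Let $N\ge1$ bound every $|d(e)|$ and $u(e)-\ell(e)$, and let $0\le\gamma<1/(m^2+1)$. Suppose $x$ satisfies (1) with $b$ replaced by $b+\gamma$, and $d\cdot x\le d\cdot x^*+\gamma$. Then $\|x-x^*\|_\infty\le 3\gamma m^2N^2$.

**Proof.** The function $b+\gamma$ is submodular on crossing pairs. Take a vertex of its polytope, and set $\gamma$ to $0$ in the totally unimodular system that defines the vertex. This gives an integral point at distance at most $\gamma m$ in each coordinate. That point violates no constraint of (1) by more than $\gamma+\gamma m^2<1$, so it is feasible.

Hence $x$ is within $\gamma m$ of a convex combination $x'$ of integral feasible points. We have $d\cdot x'\le d\cdot x^*+\gamma+\gamma m^2N$. Every integral feasible point other than $x^*$ costs at least $d\cdot x^*+1$. So these points have total coefficient at most $\gamma+\gamma m^2N$ in $x'$. Thus $\|x-x^*\|_\infty\le\gamma m+N(\gamma+\gamma m^2N)$. ∎

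Now let $G=(V,E)$ be a weakly connected digraph with integral functions $0\le u\le g$ and costs $d$. A *flow* is any function $x$ with $0\le x\le u$. Its *residual graph* $G_x$ gives capacity $g(e)-x(e)$ to each edge $e$ and capacity $x(e)$ to its reverse. Write $\partial x(v)=\delta_x(v)-\rho_x(v)$. The capacity entering $S$ in $G_x$ is

$$\lambda_x(S)=\rho_g(S)+\partial x(S).$$

A flow is *$\kappa$-connected* if $\lambda_x(S)\ge\kappa$ for every proper $S$. The *connectivity flow problem* asks for an integral $k$-connected flow of minimum cost, for an integer $k\ge1$. This is (1) with $b=\rho_g-k$ and $\ell=0$.

For the orientation problem, direct the edges arbitrarily and put $u=g=1$. Let $d(e)$ be the change in cost when $e$ is reversed. The flow $x=1/2$ is then $k$-connected.

Fix a positive integer $h$ and a $\kappa$-connected flow $x$, where $k/2\le\kappa\le k$. The *slack* of a proper set is $\sigma(S)=\lambda_x(S)-\kappa$. Call $S$ *critical* if

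$$2\le |S|\le n-2\quad\text{and}\quad\sigma(S)<k/h .$$

An *$h$-anchoring* consists of a set $A\subseteq V$ of at most $h$ *anchors* and a function $a:V\to A$ such that

$$a(v)\in S \ \text{ implies }\ v\in S,\qquad\text{for every critical set } S \text{ and every } v. \tag{2}$$

Given an anchoring, the *anchored relaxation* has as variables a flow $z$ and a vertex weight function $w_t$ for each $t\in A$. It minimizes $d\cdot z$ subject to

$$\partial z-\partial x=\sum_{t\in A}w_t \tag{3a}$$

and, for each $t\in A$,

$$w_t(V)=0,\qquad \lambda_x(S)+w_t(S)\ge\begin{cases}\kappa&\text{if } t\notin S\\ 0&\text{if } t\in S\end{cases}\quad\text{for each proper } S, \tag{3b}$$

$$-\sigma(\{v\})\le w_t(v)\le\begin{cases}\sigma(V-v)&\text{if } a(v)=t\\ 0&\text{otherwise}\end{cases}\quad\text{for each } v. \tag{3c}$$

The *Main Routine* is given $h$ and a half-integral $k$-connected flow $x$. It first perturbs the costs, so the problem has a unique optimum $x^*$. Let $N$ be as in Lemma 2.1 for the perturbed costs. Define

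$$\gamma=\frac1{8m^2N^2},\qquad I=\lceil (h+1)\ln(2mN^2/\gamma)\rceil,\qquad Q=2ImN/\gamma .$$

The routine sets $\kappa\leftarrow k$ and executes the following steps $I$ times. It then rounds each value $x(e)$ to the nearest integer and returns.

*Anchor Step.* Find an $h$-anchoring for $x$ and $\kappa$.

*Solve Step.* Find an optimum solution $z$ of the anchored relaxation.

*Move Step.* Set $x\leftarrow x+(z-x)/(h+1)$. Round each $x(e)$ down to a multiple of $1/Q$. Decrease $\kappa$ by $m/Q$. ∎

The rounding keeps the numbers short, and the decrease in $\kappa$ compensates for it.

## 3. The anchored relaxation

This section proves that the Main Routine returns $x^*$. We show that the relaxation contains every $\kappa$-connected flow, and that a step of length $1/(h+1)$ toward any of its solutions is safe.

The first fact is a polyhedral form of the multiple exchange theorem of Greene and Magnanti [GM].

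**Lemma 3.1.** Every $\kappa$-connected flow $z$ extends to a solution of (3).

**Proof.** Let $B$ be the set of functions $w$ with $w(V)=0$ and $\sigma(S)+w(S)\ge0$ for all proper $S$. It contains $0$, and it contains $w=\partial z-\partial x$. Its inequalities can be written as $w(X)\le\sigma(V-X)$, and the right-hand side is submodular on crossing pairs.

A nonempty polyhedron of this form is the base polyhedron of a fully submodular function [Fu]. That is,

$$B=\{w' : w'(V)=0,\ w'(X)\le f(X)\text{ for all } X\subseteq V\},$$

where $f$ is submodular and $f(\emptyset)=f(V)=0$. Since $0\in B$, $f$ is nonnegative. Hence $f$ is subadditive.

Let $Z=\{v: w(v)\le0\}$ and $V_t=\{v: w(v)>0,\ a(v)=t\}$. For $Y\subseteq Z$ define

$$p_t(Y)=\max\{w(X\cap V_t)-f(X) : X\subseteq V,\ X\cap Z\subseteq Y\}.$$

Taking the union and intersection of maximizers shows that $p_t$ is supermodular. It is nonnegative, and $p_t(Z)=w(V_t)$. Also $p_t(\emptyset)=0$, since a set $X$ disjoint from $Z$ has $w(X\cap V_t)\le w(X)\le f(X)$.

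Fix $Y$. Let $X_t$ attain $p_t(Y)$, and let $X=\bigcup_t X_t$. Then

$$\sum_t w(X_t\cap V_t)+w(Y)\le w(X)\le f(X)\le\sum_t f(X_t).$$

So $\sum_t p_t(Y)\le -w(Y)$, with equality for $Y=Z$. This says that $-w$, restricted to $Z$, lies in the base polyhedron of the supermodular function $\sum_t p_t$. That polyhedron is the sum of the base polyhedra of the $p_t$. Thus on $Z$ we can write $-w=\sum_t q_t$, where $q_t(Y)\ge p_t(Y)\ge 0$ for all $Y$ and $q_t(Z)=w(V_t)$.

Let $w_t$ equal $w$ on $V_t$, $-q_t$ on $Z$, and $0$ elsewhere. These functions sum to $w$, which is (3a). We have $w_t(V)=0$, and for every $X$,

$$w_t(X)\le w(X\cap V_t)-p_t(X\cap Z)\le f(X).$$

So $w_t\in B$. This gives (3b), and also $-\sigma(\{v\})\le w_t(v)\le\sigma(V-v)$. Finally $w_t$ is positive only on $V_t$, so (3c) holds. ∎

**Lemma 3.2.** If $z$ belongs to a solution of (3), then $x'=x+(z-x)/(h+1)$ is $\kappa$-connected.

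**Proof.** Let $S$ be proper. Suppose first that $\sigma(S)\ge k/h$. Since $\lambda_z(S)\ge0$,

$$\lambda_{x'}(S)\ge\frac h{h+1}\Bigl(\kappa+\frac kh\Bigr)\ge\kappa .$$

Otherwise $S$ is a singleton, the complement of a singleton, or critical. We claim $w_t(S)\ge-\sigma(S)$ for every $t$. In the first two cases this follows from (3c) and $w_t(V)=0$. If $S$ is critical and $t\notin S$, it is (3b).

Suppose $S$ is critical and $t\in S$. By (2), no vertex outside $S$ has anchor $t$. So $w_t\le0$ outside $S$, and $w_t(S)\ge0$. This proves the claim.

Summing over $t$ gives $\lambda_{x'}(S)\ge\kappa+\sigma(S)-h\sigma(S)/(h+1)\ge\kappa$. ∎

**Corollary 3.1.** If the perturbation and all Anchor and Solve Steps succeed, the Main Routine returns $x^*$.

**Proof.** Rounding changes a cut by at most $m/Q$ and the cost by at most $mN/Q$. So Lemma 3.2 shows that $x$ stays $\kappa$-connected. Also $\kappa\ge k-Im/Q\ge k-\gamma\ge k/2$.

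The flow $x^*$ is $\kappa$-connected, so Lemma 3.1 gives $d\cdot z\le d\cdot x^*$. Thus an iteration replaces $\Delta=d\cdot x-d\cdot x^*$ by at most $\Delta h/(h+1)+mN/Q$. Initially $\Delta\le mN^2$, so after $I$ iterations $\Delta\le\gamma/2+\gamma/2$. Lemma 2.1 now gives $\|x-x^*\|_\infty\le3/8$. ∎

## 4. Rooted constraints

This section implements the Solve Step. Section 4.1 rewrites (3) as a network flow problem with a spanning forest constraint. Section 4.2 solves such problems by the guide-tree method of [FLSW, FSWZ].

### 4.1. Tree flows

A *tree flow problem* is given by a network with finite bounds and costs on its arcs, an undirected graph $H$ without isolated vertices, and a number $\kappa>0$. Each edge of $H$ is identified with its own node of the network, called a *terminal*. Every other node has a prescribed net inflow, its *demand*. The net inflows $y$ at the terminals must satisfy $y\in\kappa P(H)$. We seek a solution of minimum cost.

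A feasible tree flow problem is an instance of (1). Take $b(X)$ to be the total demand of $X$, plus $\kappa$ times the rank of the terminals of $X$ in the graphic matroid of $H$.

In the next lemma edge directions in $G$ are ignored.

**Lemma 4.1.** For $t\in V$ and $p:V\to\mathbf R$ the following are equivalent.

(i) $p(V)=g(E)$. For each proper $S$, the quantity $p(S)-g(E[S])$ is nonnegative, and it is at least $\kappa$ if $t\notin S$.

(ii) There are $y\in\kappa P(G)$ and nonnegative values $\alpha(e,v)$, one for each end $v$ of each edge $e$, with these properties. Each edge $e=vw$ has $y(e)+\alpha(e,v)+\alpha(e,w)=g(e)$. Each $v\ne t$ has $p(v)=\kappa+\sum_e\alpha(e,v)$. Finally $p(t)=\sum_e\alpha(e,t)$.

**Proof.** Assume (i). Give each vertex the weight $p(v)-\rho_g(v)$. The weights total $0$, and the weighted capacity of $S$ is $p(S)-g(E[S])\ge0$. So [Ga93, Theorem 6.1] splits each $g(e)$ between the two directions of $e$ so that the capacity entering each $S$ is $p(S)-g(E[S])$.

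By the fractional form of Edmonds' branching theorem [E], these capacities dominate $\kappa$ times a convex combination of arborescences rooted at $t$. Let $y$ be this part of the capacity, with directions ignored. Let $\alpha(e,v)$ be the remaining capacity of $e$ directed to $v$. This gives (ii).

Assume (ii). Summing over all vertices gives $p(V)=g(E)$. For proper $S$,

$$p(S)\ge\kappa|S-t|+g(E[S])-y(E[S]),$$

and $y(E[S])\le\kappa(|S|-1)$. This gives (i). ∎

Condition (ii) describes a network $K_t$ of size $O(m)$. For each edge $e=vw$ it has a node of demand $-g(e)$. This node has arcs of capacity $g(e)$ to a terminal and to nodes $v_t$ and $w_t$. Node $v_t$ has demand $-\kappa$, or demand $0$ if $v=t$. It has one outgoing *output arc*, which carries $p(v)$.

Put $p(v)=\lambda_x(\{v\})+w_t(v)$. Then $p(S)-g(E[S])=\lambda_x(S)+w_t(S)$, so (i) is exactly (3b).

We can therefore model (3) as follows. Start with $G$, whose edges carry $z$. Add $K_t$ for each anchor $t$, and direct the output arc of $v_t$ to $v$. Conditions (3c) become bounds on the output arcs. Condition (3a) gives node $v$ the demand $|A|\lambda_x(\{v\})-\partial x(v)$. The graph $H$ consists of $|A|$ disjoint copies of $G$.

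So the anchored relaxation is a tree flow problem with $O(hm)$ arcs. It is feasible by Lemma 3.1. Multiplying $\kappa$, the bounds and the demands by $Q$ makes the data integral.

### 4.2. The Tree Procedure

Consider a feasible tree flow problem of size $M$ with integral data of magnitude $M^{O(1)}$. After perturbation it has a unique optimum $z^*$. Let $y^*$ be its terminal inflows.

Let $T$ be a spanning forest of $H$. We decompose $T$ into *pieces*. The trees of $T$ are the pieces of level 1. The *center* of a piece is a centroid. The *branches* of the piece are the trees left when its center is deleted, and they are pieces of the next level. There are at most $L=1+\lfloor\log_2|V(H)|\rfloor$ levels.

The *$T$-relaxation* replaces the condition $y\in\kappa P(H)$ by the requirement that $y$ be routed through the following acyclic network of zero-cost arcs.

- Each edge of $T$ has a *sink* of demand $\kappa$.
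- For each piece with center $s$, and each vertex $v\ne s$ of the piece, there is a node $(s,v)$ of capacity $\kappa$. Let $v'$ follow $v$ on the tree path to $s$. Node $(s,v)$ has an arc to the sink of $vv'$. If $v'\ne s$ it also has an arc to $(s,v')$.
- For an edge $vw$ of $H$, let $s$ be the center of the smallest piece containing $v$ and $w$. The terminal $vw$ has arcs to those of $(s,v)$ and $(s,w)$ that exist.

The $T$-relaxation is an ordinary minimum-cost flow problem of size $O(M\log M)$. In the last item $s$ lies on the tree path from $v$ to $w$. So a terminal reaches only sinks on the tree path between its ends.

**Lemma 4.2.** Every $y\in\kappa P(H)$ can be routed. Any $y$ that can be routed is nonnegative, and satisfies $y(E[S])\le\kappa(|S|-1)$ whenever $S$ induces a subtree of $T$. Equality holds when $S$ is a component of $H$.

**Proof.** Flow from the terminals of $E[S]$ reaches only the $|S|-1$ sinks inside $S$. This proves the assertions about routable $y$.

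For the first assertion it suffices, by convexity, to link the terminals of any spanning forest $T'$ to the sinks by $|T|$ node-disjoint paths. Let $\chi_v$ denote the unit vector of vertex $v$. Assign the vector $\chi_v-\chi_w$ to a terminal or sink $vw$, and the vector $\chi_v-\chi_s$ to node $(s,v)$. The vector of any node other than a sink is in the span of the vectors of its successors.

So if a node set meets every path from the terminals of $T'$ to the sinks, its vectors span the vectors of $T'$. The latter are $|T|$ independent vectors, so the set has at least $|T|$ nodes. Menger's theorem gives the paths. ∎

**Lemma 4.3.** Let $\epsilon=1/(4L)$. From a routing of $y$ we can sample, in time $M^{1+o(1)}$, a spanning forest $T'$ with $\mathbf E[T']=(1-\epsilon)T+\epsilon y/\kappa$.

**Proof.** Feed the terminals from a common source, and divide the routing by $\kappa$. All demands are now integral. The algorithm of [KP] rounds such a flow in near-linear time. It produces a random integral flow with the same demands and the same expectation, in which each value is rounded up or down.

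The integral flow consists of one path to each sink, and no two paths share a node $(s,v)$. A path that starts at terminal $e=vw$, moves to $(s,v)$, and ends at the sink of $f$ proposes the *swap* that inserts $e$ and deletes $f$. Call $v$ the *near end* of the swap and $w$ its *far end*. The sum of all proposed changes has expectation $y/\kappa-T$.

Choose one of the $L$ levels uniformly. In each piece of that level, color the center and each branch red or blue, independently and uniformly. Execute the swaps of these pieces that have a red near end and a blue far end. The two ends of a swap are colored independently, so each swap is executed with probability $\epsilon$.

It remains to check that each of these pieces is still a tree. All deleted edges lie in red branches or join them to the center. So every far end stays connected to the center. Each deleted edge $f$ cuts off one component, the one immediately below it. Since the paths are disjoint, no deleted edge lies between $f$ and the near end of its swap. So the inserted edge joins that component to the component of the center.

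Pieces of one level are vertex-disjoint. Hence the result is a spanning forest. ∎

The *Tree Procedure* starts with any spanning forest $T_0$. It executes the following steps for $i=0,\ldots,J$, where $J$ is a sufficiently large multiple of $\log^2M$. It returns $z_J$.

*Flow Step.* Solve the $T_i$-relaxation. Let $z_i$ be the flow on the original arcs, and let $y_i$ be its terminal inflows.

*Swap Step.* Sample $T_{i+1}$ from the routing of $y_i$ by Lemma 4.3. ∎

**Theorem 4.1.** A feasible tree flow problem of size $M$ with polynomially bounded integral data can be solved, with an integral optimum, in time $M^{1+o(1)}$.

**Proof.** The time bound is clear. We show that $z_J=z^*$ with high probability. Let $\beta=(1-\epsilon)^J$ and form the convex combination

$$\bar z=\beta z^*+\sum_{i<J}\epsilon(1-\epsilon)^{J-1-i}\,\mathbf E[z_i].$$

It obeys the bounds and demands. By Lemma 4.2 it costs no more than $z^*$. By Lemma 4.3 its terminal inflows are

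$$\bar y=\kappa\,\mathbf E[T_J]+\beta(y^*-\kappa T_0).$$

Since $\mathbf E[T_J]\in P(H)$, $\bar z$ violates no constraint of (1) by more than $\beta\kappa|V(H)|$. Lemma 2.1 gives $\|\bar z-z^*\|_\infty\le\beta M^{O(1)}$. Consequently

$$\|\mathbf E[T_J]-y^*/\kappa\|_1\le\beta M^{O(1)}. \tag{4}$$

Call a nonempty vertex set $S$ of $H$ *tight* if $y^*(E[S])=\kappa(|S|-1)$. For tight $S$, the quantity $|S|-1-T_J(E[S])$ is a nonnegative integer. By (4) it is nonzero with probability at most $\beta M^{O(1)}$.

Choose at most $M$ tight sets such that the incidence vectors of their edge sets span those of all tight sets. With high probability $T_J-y^*/\kappa$ is orthogonal to each chosen vector. In that case every tight set induces a subtree of $T_J$.

The polytope $\kappa P(H)$ is defined by nonnegativity and the inequalities $y(E[S])\le\kappa(|S|-1)$, with equality for components. By Lemma 4.2, $y_J$ satisfies all of these constraints that hold with equality at $y^*$. So $z^*+\theta(z_J-z^*)$ is feasible for small $\theta>0$. It costs no more than $z^*$, and uniqueness forces $z_J=z^*$. ∎

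## 5. Finding anchors

This section implements the Anchor Step for the orientation problem. Assume $G$ is simple and $k\ge n^{3/4}\log n$. Set

$$h=\lceil C(n/k)\log^2n\rceil,\qquad \eta=k/h,$$

for a sufficiently large constant $C$. We assume $n$ is large compared with $C$, since smaller instances take constant time.

In this section edges are those of $G_x$, and $c$ is their capacity. Any two vertices are joined by total capacity at most 1. Every vertex has capacity at least $\kappa$ entering it and at least $\kappa$ leaving it. A critical set $S$ has $\rho_c(S)<\kappa+\eta$.

Section 5.1 describes the flows we use to locate the critical sets. Section 5.2 anchors all but $\kappa/4$ of the vertices. Section 5.3 uses those vertices to anchor the rest.

### 5.1. Samples and their flows

A *sample* contains each vertex independently with probability $C_0(\log n)/k$, for a large constant $C_0$. With high probability it has $O((n/k)\log n)$ vertices.

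The next lemma uses a familiar property of simple graphs: both sides of a nontrivial small cut are large (see [M, CQ]).

**Lemma 5.1.** With high probability a sample meets every critical set and the complement of every critical set.

**Proof.** Any $S$ has $\rho_c(S)\ge|S|(\kappa-|S|/2)$. For $2\le|S|\le\kappa/2$ this is at least $3\kappa/2\ge\kappa+\eta$. So a critical set has more than $\kappa/2$ vertices. Counting outgoing capacity gives the same bound for its complement.

By the Chernoff bound, with high probability every vertex has capacity at least 4 from the sample and at least 4 to the sample. If the sample missed $S$ or $V-S$, we would get $\rho_c(S)>2\kappa$. ∎

An *$st$-route* is an acyclic network flow of value $\kappa$ from $s$ to $t$ that obeys the capacities $c$. One exists because $x$ is $\kappa$-connected. It can be found by a minimum-cost flow computation with unit costs.

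We use the following observation twice. Suppose a network flow $f\le c$ carries $\kappa$ units from outside a critical set $S$ to vertices inside it. Then

$$\rho_{c-f}(S)<\eta. \tag{5}$$

For a route $f$ write $\tau_f(v)=\rho_f(v)+\delta_f(v)$. The proof of the next lemma is the counting argument used by Karger and Levine to show that acyclic flows in simple graphs are sparse [KL].

**Lemma 5.2.** Any route $f$ has $\sum_v\tau_f(v)^2\le8\kappa n$.

**Proof.** Number the vertices in a topological order of $f$. Let the *span* of an edge be the difference between the numbers of its ends. At most $\kappa$ units cross each gap in the order. So the flow-weighted total span is at most $\kappa n$.

A vertex $v$ receives at most one unit from each earlier vertex. So its entering edges contribute at least $\rho_f(v)^2/2$ to that total. Hence $\sum_v\rho_f(v)^2\le2\kappa n$. The same bound holds for $\delta_f$, and the lemma follows. ∎

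### 5.2. Anchoring most vertices

Draw a sample and fix one of its vertices. Compute a route from that vertex to each other sample vertex, and a route back. Let $F$ be this set of routes. By Lemma 5.1, each critical set $S$ has a route in $F$ that starts outside $S$ and ends inside it.

Say $f$ is *heavy* at $v$ if $\tau_f(v)>\eta$. Define the *reduced capacity*

$$c'(e)=c(e)-\max\{f(e) : f\in F\text{ is heavy at an end of } e\},$$

where an empty maximum is 0. A vertex $v$ is *good* if $\delta_{c'}(v)\ge\kappa/2$, and *bad* otherwise.

**Lemma 5.3.** At most $\kappa/4$ vertices are bad. For any critical set $S$ and any vertex $v$, the edges that enter $S$ and are incident to $v$ have reduced capacity less than $2\eta$.

**Proof.** By Lemma 5.2, the sum of $\tau_f(v)$ over the vertices where $f$ is heavy is at most $8\kappa n/\eta$. So the total capacity removed is at most $8|F|\kappa n/\eta$. A bad vertex has lost more than $\kappa/2$ of its outgoing capacity. Hence the number of bad vertices is at most

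$$16|F|n/\eta=O\bigl((n/k)^3\log^3n\bigr).$$

This is $O(k/\log n)$, because $k^4\ge n^3\log^4n$. So it is at most $\kappa/4$.

For the second part let $D$ be the set of edges in question. Take $f\in F$ satisfying (5) for $S$. If $f$ is heavy at $v$, then $c'(D)\le(c-f)(D)<\eta$. Otherwise $c'(D)\le c(D)<f(D)+\eta\le2\eta$. ∎

For vertices $v,t$ define

$$\mu(v,t)=\sum_{w\text{ good}}c'(vw)\,c'(wt).$$

**Lemma 5.4.** If $\mu(v,t)\ge4\eta$, then every critical set containing $t$ contains $v$. For each good $v$, at least $\kappa/4$ vertices $t$ satisfy this inequality.

**Proof.** Suppose $S$ is critical, $t\in S$ and $v\notin S$. All capacities are at most 1, so Lemma 5.3 gives

$$\mu(v,t)\le\sum_{w\in S}c'(vw)+\sum_{w\notin S}c'(wt)<4\eta.$$

This proves the first part.

Let $v$ be good, and let $\omega$ be its reduced capacity to good vertices. Lemma 5.3 gives $\omega\ge\kappa/4$. Each $\mu(v,t)$ is at most $\omega$, and $\sum_t\mu(v,t)\ge\omega\kappa/2$. The terms smaller than $\omega\kappa/(4n)$ total at most $\omega\kappa/4$. So at least $\kappa/4$ terms are at least $\omega\kappa/(4n)\ge k^2/(64n)\ge4\eta$. ∎

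Now draw a second, independent sample $R$. For each $t\in R$ compute all values $\mu(v,t)$, in time $O(m)$. With high probability every good $v$ has some $t\in R$ with $\mu(v,t)\ge4\eta$. Set $a(v)=t$ for one such $t$.

Let $Y_t$ be the set of good vertices assigned to $t$, and call it the *group* of $t$. The groups partition the good vertices, and

$$t\in S\ \text{ implies }\ Y_t\subseteq S,\qquad\text{for every critical } S. \tag{6}$$

### 5.3. Anchoring the remaining vertices

There may be too many bad vertices to make each one its own anchor. However a bad vertex $v$ has capacity at least $3\kappa/4$ into the groups. Write $c(v,Y_t)$ for its capacity into $Y_t$.

If a critical set contains $t$ and omits $v$, then the edges from $v$ to $Y_t$ enter that set. A suitable route must nearly saturate them, and it must do so on its first arrival in $Y_t$. The following steps estimate these first arrivals.

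A route $f$ defines a *random path*. Start at the source, and repeatedly choose an outgoing edge with probability proportional to its flow. The path contains $e$ with probability $f(e)/\kappa$. Let $q=\lceil C_1h\log n\rceil$ for a large constant $C_1$.

*Route Step.* Fix $r\in R$. For each $s\in R-r$ compute an $rs$-route and an $sr$-route. Then order $R$, with $r$ first and the other vertices in uniformly random order.

*Outward Step.* For each $t\in R-r$ draw $q$ random paths of the $rt$-route. If a path first reaches $Y_t$ by an edge from $v$, give a *mark* to the pair $(v,t)$.

*Inward Step.* For each $s\in R-r$ draw $q$ random paths of the $sr$-route. Stop each path at its first vertex, if any, that belongs to the group of a vertex preceding $s$. For every $t$, if the stopped path first reaches $Y_t$ by an edge from $v$, give a mark to $(v,t)$.

*Assign Step.* For each bad $v$ look for $t\in R$ such that $c(v,Y_t)\ge4\eta$ and $(v,t)$ has fewer than $q\,c(v,Y_t)/(2\kappa)$ marks. If there is one, set $a(v)=t$. Otherwise set $a(v)=v$. ∎

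**Lemma 5.5.** With high probability the function $a$ satisfies (2).

**Proof.** Fix the routes and the order. Consider a pair $(v,t)$ with $c(v,Y_t)\ge4\eta$ for which some critical set $S$ contains $t$ and omits $v$. Fix one such $S$. It suffices to show that the pair gets too many marks to be chosen.

If $r\notin S$, consider the $rt$-route. If $r\in S$, consider the $sr$-route, where $s$ is the first vertex of $R$ outside $S$. This vertex exists by Lemma 5.1. By (6), the groups of all vertices preceding $s$ lie in $S$.

In either case take a random path of the route. In the second case stop it as in the Inward Step. Also stop it at its first vertex in $Y_t\subseteq S$. The resulting path starts outside $S$ and ends inside $S$.

Let $f'(e)$ be $\kappa$ times the probability that this path contains $e$. Then $f'\le c$, and (5) applies to $f'$. Every edge from $v$ to $Y_t$ enters $S$. So the total of $f'$ on these edges exceeds

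$$c(v,Y_t)-\eta\ge\tfrac34\,c(v,Y_t).$$

The path contains at most one such edge, and it contains one exactly when it marks $(v,t)$. Thus each of the $q$ paths marks the pair with probability at least $3c(v,Y_t)/(4\kappa)\ge3/h$. By the Chernoff bound the pair gets at least $q\,c(v,Y_t)/(2\kappa)$ marks, with high probability. A union bound over the pairs completes the proof. ∎

**Lemma 5.6.** The expected number of bad vertices for which the Assign Step finds no $t$ is $O(|R|\log n)$.

**Proof.** For such a vertex $v$, the pairs $(v,t)$ have altogether at least

$$\frac q{2\kappa}\Bigl(\frac{3\kappa}4-4\eta|R|\Bigr)\ge\frac q4$$

marks. Here we use $\eta|R|=O(k/\log n)$. So it suffices to show that the expected total number of marks is $O(q|R|\log n)$.

A path of the Outward Step gives at most one mark. Consider a path of the $sr$-route before it is stopped. It is independent of the order. Let $t_1,t_2,\ldots$ be the vertices of $R-\{r,s\}$ whose groups it meets, listed in order of first arrival.

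The stopped path reaches $Y_{t_j}$ only if $s$ precedes all of $t_1,\ldots,t_{j-1}$. This has probability $1/j$. The groups $Y_r$ and $Y_s$ add at most two marks. So a path gives $O(\log n)$ marks in expectation, and there are fewer than $2q|R|$ paths. ∎

**Theorem 5.1.** For a simple graph with $k\ge n^{3/4}\log n$, an $h$-anchoring with $h=O((n/k)\log^2n)$ can be found in time $(n/k)m^{1+o(1)}$.

**Proof.** The anchors are the vertices of $R$ and the vertices counted in Lemma 5.6. For large enough $C$, Markov's inequality shows that there are at most $h$ of them with probability at least $1/2$. Repeat the four steps until this happens, at most $O(\log n)$ times. Lemma 5.5 holds for all repetitions with high probability.

We compute $(n/k)\log^{O(1)}n$ routes. The reduced capacities and the values $\mu$ take time $O(m)$ per route and per sample vertex. A random path has fewer than $n$ edges, so all the paths take time $(n/k)^2n\log^{O(1)}n$. This is within the bound, since $n^2/k\le kn\le m$. ∎

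## 6. The overall algorithm

This section combines the procedures and proves the two main theorems.

**Theorem 6.1.** Suppose we are given a connectivity flow problem, a half-integral $k$-connected flow, and a procedure that finds $h$-anchorings, where $h=m^{O(1)}$. An optimum integral flow can be found with $O(h\log m)$ calls to the procedure and additional time $h^2m^{1+o(1)}$.

**Proof.** The Main Routine has $I=O(h\log m)$ iterations. By Section 4.1, each Solve Step is a tree flow problem of size $O(hm)$. Its data are polynomially bounded integers after multiplication by $Q$. Theorem 4.1 solves it in time $hm^{1+o(1)}$. There are polynomially many randomized steps, so all of them succeed with high probability. Corollary 3.1 gives correctness. ∎

**Proof of Theorem 1.1.** Start with the flow $x=1/2$ and use Theorem 5.1 for the Anchor Step. Since $h=O((n/k)\log^2n)$, the Anchor Steps and the Solve Steps each take total time $(n/k)^2m^{1+o(1)}$. ∎

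**Proof of Theorem 1.2.** Reversing all edges does not change the directed cuts. So assume there are at most $h$ sink components.

Put $g=u+2k$. If an edge of $G$ enters $S$, then $\lambda_x(S)\ge2k$ for every flow $x$. If none does, then $\lambda_x(S)$ is the total of $x$ on the directed cut leaving $S$. So the integral $k$-connected flows are exactly the $k$-dijoins. The flow $x=u$ is one of them.

A set entered by an edge of $G$ has slack at least $k$, so it is not critical. Thus a critical set that contains $t$ contains every vertex that can reach $t$ in $G$. Choose one anchor in each sink component, and let $a(v)$ be an anchor that $v$ can reach. This is an $h$-anchoring for every iteration, and it is found in linear time. Now apply Theorem 6.1. ∎

## 7. Degree constraints

This section treats costs and bounds that depend only on in-degrees. No anchors are needed, because the two rooted halves of the connectivity requirement fit into a single tree flow problem.

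Let each edge $e$ of an undirected graph stand for $g(e)$ parallel copies. Here $m$ counts each edge once.

**Theorem 7.1.** Suppose each vertex has a lower and an upper bound on its in-degree, and a cost per unit of in-degree. If some $k$-edge-connected orientation obeys the bounds, one of minimum cost can be found in time $m^{1+o(1)}$.

**Proof.** Fix a vertex $t$. Let $\deg(v)$ be the degree of $v$, counting multiplicities. An orientation with in-degrees $p$ has out-degrees $p'=\deg-p$. It has $p(S)-g(E[S])$ edges entering $S$ and $p'(S)-g(E[S])$ edges leaving $S$. So it is $k$-edge-connected exactly when both $p$ and $p'$ satisfy condition (i) of Lemma 4.1 with $\kappa=k$.

Take two copies of $K_t$. For each $v$, direct both output arcs of $v$ to a new node of demand $\deg(v)$. Put the bounds and the cost of $v$ on the first of these arcs. Bound the second between $0$ and $\deg(v)$. This is a tree flow problem of size $O(m)$, and Theorem 4.1 gives an optimum integral $p$.

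By condition (i), the maximum flow computation of [Ga93, Theorem 6.1] yields an orientation with in-degrees $p$. The orientation is integral because the data are. ∎
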